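# Perfect Simulation of the Area-Interaction Point Process at High Intensity, Uniformly in the Interaction.

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kendall's coupling algorithm yields exact samples of the area-interaction point process in a bounded window. It comes with no bound on its cost, and for repulsive interaction the cost diverges as the interaction parameter $\gamma$ tends to $0$. Suppose that the grain $G$ is a centrally symmetric convex body in $\mathbb R^d$, $d\ge2$, and that the intensity parameter $\lambda$ exceeds a threshold depending only on $G$. We show that a stationary area-interaction process can then be simulated exactly for *every* $\gamma\in[0,\infty)$. The expected cost is at most a constant, depending only on $G$, times the mean number of Poisson grains hitting the observation window. For repulsion the threshold is explicit: $\lambda m(G)\ge24$ suffices in the plane, and $d\log d+d\log\log d+O(d)$ in general. The process is then unique, even at $\gamma=0$, where it is a Boolean model conditioned to cover space. For attraction the result includes both phases on the coexistence line. Finite-window versions are proved for specified boundary conditions.

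KEYWORDS: PERFECT SIMULATION; AREA-INTERACTION POINT PROCESS; BOOLEAN MODEL; COVERAGE; PHASE COEXISTENCE; COUPLING FROM THE PAST.

AMS SUBJECT CLASSIFICATION: 60G55, 60K35, 60D05, 65C05.

## 1: Perfect Simulation and its Cost.

The method of Propp & Wilson (1996) produces an exact equilibrium sample by looking far enough into the past of a Markov chain. Kendall (1996) carried it over to the area-interaction point process, by sandwiching a spatial birth-and-death process between two thinnings of a dominating Poisson process. He proved termination in bounded windows, for attraction and for repulsion, and asked for run-time bounds.

Strong interaction causes difficulties in both cases. Under repulsion the dominating intensity is $\lambda\gamma^{-m(G)}$, so the number of points generated diverges as $\gamma\to0$. Under attraction there is a phase transition, and at coexistence the two bounding processes begin in different phases.

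A small example shows how we avoid the first difficulty. Suppose we want a Poisson variable of mean $a$ conditioned to be positive. Let individuals arrive at rate $a$. Each attempts to leave at ages $1,2,3,\ldots$, and is refused only if it is alone. The population size then has the required equilibrium (Proposition 1 below).

Now suppose that for every $t\in(-1,0]$ someone arrives in $(t-1,t)$. Then all attempts in $(-1,0]$ succeed, and the population at time $0$ consists of the arrivals in $(-1,0]$, whatever happened before. Otherwise we go back to the latest unit interval with this property and replay from there. No upper bound on the population is needed. In space, "alone" becomes "alone in covering some region", and at high intensity this is rare however strong the repulsion.

Kendall & Møller (2000) extended the original algorithm to locally stable processes, and Häggström, van Lieshout & Møller (1999) gave a two-component version for attraction. The bounds of Fernández, Ferrari & Garcia (2002) and Huber (2012) for such birth-and-death schemes need a small dominating intensity. So does the uniqueness theorem of Hofer-Temmel & Houdebert (2019). The stronger results of Anand *et al.* (2023) and Göbel *et al.* (2026) concern repulsive *pair* potentials, a class that excludes area-interaction. Kendall & Thönnes (1999) simulate Boolean models conditioned to cover a finite set of points. We know of no earlier efficiency or uniqueness result for repulsive area-interaction that is uniform in $\gamma$.

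At coexistence, contour methods give efficient samplers for lattice models (Fernández, Ferrari & Garcia, 2002; Helmuth, Perkins & Regts, 2020; Blanca, Cannon & Perkins, 2024). The closest continuum work is that of Saglietti (2015), who uses contour dynamics to construct the two Widom–Rowlinson phases at equal large activities. Our result for attraction gives a linear cost bound, uniform over one whole side of the coexistence line and over all windows.

Several ingredients are borrowed. Kendall (1996, §4(c)) suggests constant birth rate with variable death rate. That lifetimes need not be exponential is a form of insensitivity (Sevastyanov, 1957). Section 3 is a continuum relative of the percolation analyses of hypergraph independent sets by Hermon, Sly & Zhang (2019) and Qiu, Wang & Zhang (2022), and its covering estimate follows Rogers (1957). Other debts are noted where they arise.

We use the following notation:

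- $m$ is Lebesgue measure, $\oplus$ is Minkowski addition, and $\#$ is cardinality;
- $\|\cdot\|$ is the norm with unit ball $G$, and $B(x,r)=x+rG$;
- $C$ denotes finite constants depending only on $d$ and $G$, unless stated otherwise.

## 2: The Area-Interaction Point Process X.

Fix $d\ge2$ and a convex body $G=-G$ in $\mathbb R^d$. The process of Baddeley & van Lieshout (1995) weights a Poisson process of intensity $\lambda$ by $\gamma^{-m(X\oplus G)}$. It is repulsive for $\gamma<1$ and attractive for $\gamma>1$. In the attractive case we put $\beta=\log\gamma$.

There are two natural finite versions, for compact sets $W$ and $V$.

- The law $\pi^-_W$ is that of a Poisson process on $W$, weighted by $\gamma^{-m(X\oplus G)}$. This is the *empty boundary* law treated by Kendall.
- The law $\pi^+_V$ is that of a Poisson process on $\mathbb R^d$, weighted by $\gamma^{m(V\setminus(X\oplus G))}$. Here area counts only within $V$, and all grains hitting $V$ take part.

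With the convention $0^0=1$, the second definition also makes sense at $\gamma=0$, where it conditions the grains to cover $V$ up to a null set.

A point process $X$ on $\mathbb R^d$ is *Gibbs* if, for each bounded Borel set $\Lambda$, the conditional law of $X\cap\Lambda$ given $X\setminus\Lambda$ is Poisson weighted by $\gamma^{m((\Lambda\oplus G)\setminus(X\oplus G))}$. This condition has finite range, so it passes to limits in local total variation.

For $\gamma>1$, the limits of $\pi^-_W$ and $\pi^+_V$ as the sets increase to $\mathbb R^d$ are the *gas* and *liquid* phases. They differ when $\lambda=\beta$ is large (Ruelle, 1971; Chayes, Chayes & Kotecký, 1995). For ball grains and large $\beta$ they agree whenever $\lambda\ne\beta$ (Dereudre & Houdebert, 2021).

We measure cost in *steps*, with exact real arithmetic. A step is one of the following:

- a random draw, an arithmetic operation or a table look-up;
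- a membership test for $G$, $V$ or $W$;
- an evaluation of the uncovered volume of one grain (counted within $V$), as in the original algorithm.

The observation window $U$ is a compact set, presented by listing the cells that it meets in the partitions used below. There are at most $Cm(U\oplus G)$ of these.

Let $a_d$ be the larger root of
$$a=(d+1)\log a+7d .$$
Then $a_2<24$, $a_3<36$, and $a_d=d\log d+d\log\log d+O(d)$.

**Theorem:**

*(i) Let $\lambda m(G)\ge a_d$ and $0\le\gamma\le1$. There is exactly one Gibbs process, and it is stationary. This process, and every $\pi^+_V$, can be simulated exactly in $U$ in an expected number of steps at most $C\lambda m(U\oplus G)$.*

*(ii) There is $\kappa_0=\kappa_0(G)$ such that the following holds when $\gamma>1$ and $\max(\lambda,\beta)\ge\kappa_0$.*

- *If $\lambda\le\beta$, the gas phase and every $\pi^-_W$ can be simulated exactly in $U$ in an expected number of steps at most $Cm(U\oplus G)$.*
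- *If $\lambda\ge\beta$, the liquid phase and every $\pi^+_V$ can be simulated exactly in $U$ in an expected number of steps at most $C\lambda m(U\oplus G)$.*

*In particular, if $\lambda\ge\max(\kappa_0,a_d/m(G))$, then for every $\gamma\in[0,\infty)$ a stationary Gibbs process can be simulated exactly in $U$ at expected cost at most $C\lambda m(U\oplus G)$, with $C$ independent of $\lambda$, $\gamma$ and $U$.*

The process in (i) will be seen to contain a Poisson process of intensity $\lambda$. For large cubes, therefore, the cost is within a constant factor of the size of the output. Repulsion with empty boundary is treated in Proposition 5, under a condition that depends on $\gamma$.

## 3: A coupling construction for repulsive X.

All our constructions use the following dynamics. Let $\sigma$ be a finite measure on a Borel space $E$. Let $\pi$ be the law of the Poisson process of intensity $\sigma$, weighted by a non-negative function $f$ of finite positive mean. *Proposals* $(x,s)$ form a Poisson process of intensity $\sigma(dx)\,ds$. Write $\eta$ for the current pattern.

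(a) At time $s$ the proposal $x$ is added with probability $\min\{1,f(\eta+x)/f(\eta)\}$.

(b) At times $s+1,s+2,\ldots$ the point $x$, if present, *attempts* to leave. It is removed with probability $\min\{1,f(\eta-x)/f(\eta)\}$.

Each proposal carries a sequence of independent uniform marks, which settle these decisions. Points present at the start make their first attempts at independent uniform times in the first unit interval.

**Proposition 1:**

*If the pattern has law $\pi$ at the starting time, then it has law $\pi$ at every integer time thereafter.*

Consider the first unit interval. Label the initial points, with their attempt times, "in". Label the proposals of this interval "out", and let $\zeta$ be the union of the two sets.

The labelled pattern has density proportional to $f(\text{in-points})$ with respect to a Poisson process of intensity $2\sigma(dx)\,ds$ with fair independent labels. So, given $\zeta$, the labelling has probability proportional to $f(\text{in-points})$.

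The dynamics visits the points of $\zeta$ in time order and makes a Metropolis flip of each label. Every flip preserves this conditional law. Hence the final in-points, with their times, have the same law as the initial ones. Each makes its next attempt exactly one unit later, so the argument can be repeated. $\square$

For the rest of this section let $\gamma\le1$, and let $V$ be compact or equal to $\mathbb R^d$. Take $\sigma=\lambda m$ on a bounded region. The weight increases when points are added, so every proposal is accepted. An attempt by $x$ succeeds with probability
$$\gamma^{\,m\left((V\cap B(x,1))\setminus((\eta-x)\oplus G)\right)}.\tag{1}$$
Let $D_t$ be the set of locations proposed during $(t-1,t)$. These points are all present at time $t$. Consequently an attempt at time $t$ by $x$ is certain to succeed if $B(x,1)\subseteq D_t\oplus G$, *whatever the value of $\gamma$*.

Choose a periodic set of *centres*, at mutual distances at least $1$, such that every point of $\mathbb R^d$ is within distance $1$ of a centre. Partition space into *cells* $K_c\subseteq B(c,1)$ by assigning each point to a nearest centre. By comparing volumes, a ball of radius $r$ contains at most $(2r+1)^d$ centres.

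The *block* $(c,k)$ is $K_c\times(k-1,k]$. Put $a=\lambda m(G)$ and $\delta=1/a_d$. Fix a $\delta$-net of $B(c,2)$ with at most $(1+4/\delta)^d$ points. Call $(c,k)$ *good* if
$$B(y,1-\delta)\cap D_t\neq\emptyset\quad\text{for every net point }y\text{ and every }t\in(k-1,k],$$
and *bad* otherwise. Goodness depends only on the proposals in $B(c,3)\times(k-2,k]$.

In a good block $D_t\oplus G\supseteq B(c,2)$ at all times, so every attempt succeeds. Every point present at time $k-1$ makes an attempt during $(k-1,k]$. We conclude:
$$\text{if }(c,k)\text{ is good, the pattern in }K_c\text{ at time }k\text{ consists of the proposals in that block.}\tag{2}$$

**Proposition 2:**

*If $a\ge a_d$, then each block is bad with probability at most $p$, where $3\cdot21^dp\le\frac12$ and $p\le Ce^{-a/2}$.*

Consider a Poisson process of times with rate $\nu$, and suppose that $(t-1,t)$ is empty for some $t\in(k-1,k]$. Then either $(k-2,k-1)$ is empty, or some point $s\in(k-2,k-1]$ is followed by an empty interval $(s,s+1)$. By the Mecke formula this has probability at most
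$$\varphi(\nu)=(1+\nu)e^{-\nu}.\tag{3}$$

For a net point the relevant rate is $\nu=a(1-\delta)^d\ge a(1-d/a_d)$. This is at least $a_d-d$, and also at least $6a/7$. Take $p=(1+4a_d)^d\varphi(\nu)$. The second bound on $p$ is immediate. For the first, recall that $\varphi$ is decreasing and that $e^{-a_d}=a_d^{-d-1}e^{-7d}$. Thus
$$6\cdot21^dp\le6\cdot21^d(5a_d)^d(2a_d)e^{d-a_d}=12\,(105e^{-6})^d<1\qquad(d\ge2).\qquad\square$$

A *move* leads from $(c,k)$ to any block $(c',k')$ with $\|c-c'\|\le4$ and $k'\in\{k,k-1\}$. Measure the distance between blocks by
$$\Delta=\max\{\|c-c'\|/4,\ |k-k'|\}.$$
Let $\mathcal B(c)$ be the set of blocks reachable from $(c,0)$ by a path of moves visiting only bad blocks. This set is empty if $(c,0)$ is good. Let $R$ be the largest distance from $(c,0)$ to a block of $\mathcal B(c)$, with $R=0$ if there is none.

**Proposition 3:**

*If $a\ge a_d$, then $\mathbb P[R\ge5n/2]\le p\,2^{-n}$ for every $n\ge1$.*

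Take a path of bad blocks from $b_0=(c,0)$ to distance at least $5n/2$. Given $b_i$, let $b_{i+1}$ be the block following the last visit of the path to distance at most $3/2$ from $b_i$. Then $\Delta(b_i,b_{i+1})\le5/2$, so this defines $b_0,\ldots,b_n$.

These blocks are at mutual distances greater than $3/2$. They therefore depend on disjoint regions and are independent. Given $b_i$, there are at most $21^d$ choices for the centre of $b_{i+1}$. There are $3$ choices for its time, because moves never go forward. The probability is thus at most $p(3\cdot21^dp)^n$. $\square$

Notice that the net enters only through $p$. The count of paths costs just $21^d$, and this is why the threshold has the same leading terms as Rogers's bound for covering densities.

**Proposition 4:**

*Let $a\ge a_d$. The following **algorithm** has the properties asserted in part (i) of the Theorem. Proposals are generated when first needed, and stored. For each cell $K_c$ meeting $U$:*

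*(a) Find $\mathcal B(c)$. If it is empty, return the proposals in the block $(c,0)$.*

*(b) Otherwise take in increasing order the values $k$ occurring in $\mathcal B(c)$. Consider the cells whose centres are within distance $4$ of some $c'$ with $(c',k)\in\mathcal B(c)$. Read their patterns at time $k-1$ from (2), or from the previous stage. Replay $(k-1,k]$ in these cells, granting every attempt in a good block and applying (1) in the blocks of $\mathcal B(c)$.*

*(c) Return the pattern in $K_c$ at time $0$.*

*The algorithm is well defined.* Each block one move from $\mathcal B(c)$ is either good or belongs to $\mathcal B(c)$. So the patterns required at time $k-1$ are available. Rule (1) for $x\in K_{c'}$ involves only points within distance $2$ of $x$. These lie in cells whose centres are within distance $4$ of $c'$. Termination follows from Proposition 3.

Induction on $k$ gives the following coupling property. Run the dynamics in a bounded region $\Lambda$ from an integer time $-T$, with any initial pattern and any frozen pattern outside $\Lambda$. If $\Lambda\times(-T,0]$ contains all the regions examined by the algorithm, then the pattern in $U$ at time $0$ is the algorithm's output. The probability of this condition tends to $1$ as $\Lambda\uparrow\mathbb R^d$ and $T\to\infty$.

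*The output is exact.* For compact $V$, start from $\pi_V^+$ and take $\Lambda\supseteq V\oplus G$. By Proposition 1 the pattern at time $0$ has law $\pi^+_V$. Letting $\Lambda$ and $T$ grow shows that the output has this law in $U$.

Now let $V=\mathbb R^d$. Start from any Gibbs process and freeze it outside $\Lambda$. Proposition 1, applied conditionally on the frozen points, shows that its law is preserved. So every Gibbs process agrees in law on $U$ with the output, and this proves uniqueness.

The output for compact $V$ agrees with that for $\mathbb R^d$ once $V$ contains all the grains examined. Hence $\pi^+_V$ converges in local total variation, and the limit is Gibbs. It is stationary by uniqueness.

*The cost.* Testing $(c,0)$ takes at most $Ca$ steps on average. Indeed there are boundedly many net points, and the proposals in each block can be generated in time order. If $(c,0)$ is good, nothing more is needed.

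If it is bad, the work is at most a fixed polynomial in $R$ and $N_{R+3}$, where $N_r$ counts the proposals in blocks within distance $r$. The variable $N_r$ is Poisson with mean at most $Car^{d+1}$, and $R$ has an exponential tail. By Hölder's inequality the polynomial has second moment at most $Ca^C$. By Cauchy–Schwarz the expected work arising from a bad $(c,0)$ is at most
$$Cp^{1/2}a^{C}\le C.\tag{4}$$
Summing over the cells that meet $U$ completes the proof of (i). $\square$

With empty boundary, points of $W\oplus G$ far from $W$ can be covered only from a small part of $W$. A variation deals with this for fixed $\gamma$.

**Proposition 5:**

*Let $0<\gamma<1$, and put $b=-\log\gamma$ and $a(y)=\lambda m(W\cap B(y,1))$. Suppose that*
$$b\int_{B(x,2)\cap(W\oplus G)}\varphi(a(y))\,dy\ \le\ \frac1{12\cdot21^d}\qquad\text{for all }x.\tag{5}$$
*Then $\pi_W^-$ can be simulated exactly at expected cost at most $C(G,\lambda,\gamma)\,m(W\oplus G)$. For each $\gamma$, condition (5) holds for all sufficiently large $\lambda$, uniformly over finite unions $W$ of unit lattice cubes.*

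Apply Proposition 1 to two kinds of points: germs of intensity $\lambda$ in $W$, and *test points* of intensity $b$ in $W\oplus G$. Let $f$ be the indicator that the grains cover all the test points. The germs then have law $\pi_W^-$.

Germs are always added, and leave unless that would uncover a test point. Test points are added if they are covered, and always leave at age $1$.

Let $D_t$ now refer to germs. Call $(c,k)$ good if every test point proposed in $B(c,2)\times(k-2,k]$ lies in $D_t\oplus G$ for all $t\in(k-1,k]$. In a good block every proposal and every attempt succeeds, so (2) holds. The ranges of dependence are unchanged. By (3) and the Mecke formula, a block is bad with probability at most twice the left side of (5) at $x=c$. Thus $3\cdot21^dp\le\frac12$, and the proofs of Propositions 3 and 4 apply, with constants now depending on $\lambda$ and $\gamma$.

Finally, let $W$ be a union of unit lattice cubes and put $I=[0,1]^d$. Since $\varphi$ is decreasing, the integral in (5) is at most
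$$C\int_{I\oplus G}\varphi\big(\lambda m(I\cap B(y,1))\big)\,dy .$$
This tends to $0$ as $\lambda\to\infty$, by dominated convergence. $\square$

## 4: A coupling construction for attractive X.

We now use a process that does not distinguish gas from liquid, and choose the phase only at the end. Rescale so that $G\subseteq[-1,1]^d$. Put $\kappa=\max(\lambda,\beta)$ and $\rho=\min(\lambda,\beta)/\kappa$. In this section a *cell* is a half-open unit lattice cube. Distinct cells are *adjacent* if they share a face, and *touch* if their closures meet.

Let $W$ be compact. Let $\Lambda$ be a box of cells containing $W\oplus G$, whose outermost layer of cells misses $W$. Take independent Poisson processes of *minor* points in $W$, of intensity $\rho\kappa$, and *major* points in $\Lambda$, of intensity $\kappa$. Condition every minor point to be at distance more than $1$ from every major point (Widom & Rowlinson, 1970). Integrating out one type gives the following.

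- If $\lambda\le\beta$, the minor points have law $\pi_W^-$.
- If $\lambda\ge\beta$, the major points have law $\pi_W^+$, restricted to $\Lambda$.

Let $\xi$ be the union of the two types. Join its points when they are within distance $1$, and call the components *clusters*. Each cluster has a single type. Summing over types, $\xi$ is a Poisson process of intensity $2\kappa$ on $\Lambda$ weighted by
$$f(\xi)=2^{-\#\xi}\prod_{\text{clusters }\Gamma}g(\Gamma),\qquad g(\Gamma)=1+\rho^{\#\Gamma}\,\mathbf 1[\Gamma\subseteq W].$$
Given $\xi$, each cluster is independently minor with probability $1-1/g(\Gamma)$. This is the random-cluster representation of Chayes, Chayes & Kotecký (1995) and Georgii & Häggström (1996).

A new point joins at most $J=3^d$ clusters, by volume comparison, and $1\le g\le2$. Hence
$$2^{-J-1}\le f(\xi+x)/f(\xi)\le1 .$$
In the dynamics of Proposition 1, every point therefore lives for exactly one unit of time. A proposal is accepted when its first mark is at most this ratio. Call it *sure* if the mark is at most $2^{-J-1}$.

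Divide each cell into $q^d$ equal subcubes. Choose $q=q(G)$ so that any two points of equal or adjacent subcubes are within distance $1$. Call the block $(c,k)$ *good* if each subcube of the cell $c$ receives a sure proposal in each of the intervals $(k-\frac32,k-1)$ and $(k-1,k-\frac12)$.

In a good block every subcube is occupied throughout $(k-1,k]$. Different blocks are independent, and each is bad with the same probability
$$p\le2q^d\exp(-\kappa2^{-J-1}q^{-d}).\tag{6}$$
We define goodness on the whole lattice, using proposals on all of $\mathbb R^d$.

An *animal* is a finite set of cells connected by touching. For fixed $k$, a *clump* is a component, under touching, of the set of bad cells. For small $p$ all clumps are finite. For an animal $S$, let $Q(S)$ be the set of cells within lattice sup-distance $\#S+1$ of $S$.

Call $(c,k)$ *clear* if no clump at level $k$ contains $c$ or meets every path of adjacent cells from $c$ to infinity. Call it *marked* if $c\in Q(S)$ for some clump $S$ at level $k$. A cell enclosed by $S$ lies in the bounding box of $S$. So every block that is not clear is marked, and so is every block touching it at the same level.

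**Proposition 6:**

*Run the dynamics in $\Lambda$ from a time no later than $k-2$. During $(k-1,k]$, every cluster that meets a clear cell has $g=1$. A proposal in an unmarked block at level $k$ is accepted exactly when its mark is at most $\frac12$.*

We use a standard fact (Timár, 2013, Lemma 2). Let $F$ be a finite set of cells connected by adjacency. Then the cells outside $F$ that are adjacent to $F$, and are joined to infinity by a path of adjacent cells avoiding $F$, form a set connected by touching.

Suppose that the adjacency component of good cells containing $c$ were finite. This boundary would consist of bad cells, so it would lie in a clump separating $c$ from infinity. Hence a clear cell is joined to infinity by a path of adjacent good cells.

Follow the path until it reaches the outermost layer of $\Lambda$. The sure points along it join any point of $c$ to a point outside $W$. This proves the first statement.

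A proposal in an unmarked block has at least one neighbour, and all its neighbours lie in clear cells. Every factor $g$ in its acceptance ratio therefore equals $1$. $\square$

Call a sequence of animals $S_1,\ldots,S_j$ a *chain from $c$* if $c\in Q(S_1)$ and each $Q(S_i)$ meets or touches $Q(S_{i+1})$. Its *weight* is $n=\sum n_i$, where $n_i=\#S_i$. Since $Q(S_i)$ has diameter at most $4n_i$, all these sets lie within distance $5n$ of $c$. Moreover there is $A=A(d)$ such that
$$\text{there are at most }A^n\text{ chains from }c\text{ of weight }n.\tag{7}$$
To see this, note that there are at most $2^n$ choices of the sizes. An animal of size $n_i$ with a given first cell is encoded by $3^dn_i$ bits, by recording a breadth-first search. Given the preceding animal, this first cell has at most $(11(n_{i-1}+n_i))^d$ possible positions, where $n_0=0$.

A *move* now leads from $(c,k)$ to $(c',k')$, where $c'$ equals or touches $c$ and $k'\in\{k,k-1\}$. Let $\mathcal B(c)$ be the set of blocks reachable from $(c,0)$ through marked blocks only. Let $R$ be its sup-distance radius about $(c,0)$.

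**Proposition 7:**

*If $4Ap\le1$, then $(c,0)$ is marked with probability at most $2Ap$, and $\mathbb P[R\ge5n]\le2^{1-n}$ for $n\ge1$.*

The first bound is $\sum_{n\ge1}(Ap)^n$. For the second, take a path of marked blocks. Assign to each block a clump that marks it, and erase loops in the resulting sequence of clumps.

This gives a chain from $c$ of distinct clumps, whose levels stay equal or drop by one. If the path reaches distance $5n$, the chain has weight $n'\ge n$. Distinct clumps consist of disjoint sets of blocks, so a specified chain is entirely bad with probability $p^{n'}$. There are at most $2^{n'}$ choices of levels. By (7), the probability is at most $\sum_{n'\ge n}(2Ap)^{n'}\le2^{1-n}$. $\square$

One obstacle remains. No finite inspection of blocks can certify that a block is unmarked, since a very large clump might surround it. This reflects the obstruction at phase coexistence found by van den Berg & Steif (1999). We therefore generate the clumps first, by the ancestor method of Fernández, Ferrari & Garcia (2002).

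**Proposition 8:**

*For $p\le p_0(d)$, a field of independent cells, each bad with probability $p$, can be generated together with a procedure that answers the query: list all clumps $S$ with $c\in Q(S)$. Each moment of the cost of a query is bounded by a constant depending only on $d$ and the order of the moment.*

Put $w=p/(1-p)$. In a finite box, a family of animals that neither meet nor touch is the family of clumps with probability proportional to $\prod w^{\#S}$. Apply Proposition 1 with $\sigma(\{S\})=w^{\#S}$, and with $f$ the indicator of this compatibility. This uses an auxiliary time axis.

Every accepted animal lives for one unit. The acceptance of a proposal $(S,t)$ depends only on its *parents*: the proposals $(S',t')$ with $t-1<t'<t$ such that $S'$ meets or touches $S$.

Now use proposals on the whole lattice. To answer the query at $c$, take the proposals with $c\in Q(S)$ and $t\in(-1,0]$. Find all their ancestors, and decide acceptance in time order. A line of ancestors is a chain from $c$. By (7) and the Mecke formula, the expected number of lines of weight $n$ is at most $(Aw)^n$. For small $p$ the largest such weight therefore has an exponential tail.

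The answer agrees with that of the stationary dynamics in a finite box, once the box and its running time contain all the ancestors. Letting both grow shows that the answers have the joint law of the clumps of the infinite field.

Proposals are needed only in classes of the form
$$\{(S,t):\ c'\in Q(S),\ j-1<t\le j\}.$$
To generate a class, draw a Poisson process of intensity $w^n$ on triples consisting of a size $n$, a first cell within distance $4n$ of $c'$, and a string of $3^dn$ bits. Give each triple a uniform time. Keep the triples that encode a member of the class belonging to no class generated earlier.

For small $p$ the total intensity is bounded and the sizes have exponential tails. The work for each triple is polynomial in its size. The number of classes needed is polynomial in the largest weight of a line of ancestors. Hölder's inequality now bounds every moment of the cost. $\square$

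We use an independent copy of this procedure at each level $k$. The point proposals in $c\times(k-\frac32,k-\frac12]$ are then drawn conditionally on the status of $(c,k)$. To do so, first choose which of the $2q^d$ sure counts vanish, from a finite distribution. Then fill in the remaining points. Unconditionally, the proposals form the required Poisson process.

**Proposition 9:**

*For $\kappa\ge\kappa_0(G)$ the following **algorithm** has the properties asserted in part (ii) of the Theorem. Here $W$ is compact or equal to $\mathbb R^d$, and all random choices are stored. For each cell $c$ meeting $U$:*

*(a) Find $\mathcal B(c)$, using Proposition 8. If it is empty, then $c$ has no minor points. Its major points, if wanted, are the proposals in $c\times(-1,0]$ with mark at most $\frac12$.*

*(b) Otherwise decide the proposals in $\mathcal B(c)$ in time order, using the threshold $\frac12$ in unmarked blocks. To evaluate $g$ for a cluster, search it until either it is exhausted or a point in a clear cell is found. In the latter case put $g=1$.*

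*(c) At time $0$, evaluate $g$ in the same way for the clusters meeting $c$. Declare each cluster minor with probability $1-1/g$, once only, and return the points of the required type.*

Choose $\kappa_0$ by (6), so that Propositions 7 and 8 apply.

*The algorithm is well defined.* A search at level $k$ starts in a block of $\mathcal B(c)$ and continues only from points in cells that are not clear. Those cells are marked, and so belong to $\mathcal B(c)$ at that level. Every point seen was proposed at level $k$ or $k-1$, in a block at most one move from $\mathcal B(c)$. That block is either unmarked or in $\mathcal B(c)$, so the fate of the point is already known. It does not matter whether two clusters with $g=1$ are in fact the same.

*The output is exact.* Let $W$ be compact, and run the stationary dynamics in $\Lambda$ from time $-T$. By Proposition 6 and induction over the proposals, the algorithm reproduces its pattern and its values of $g$ at time $0$. This holds whenever $\Lambda\times(-T+2,0]$ contains the blocks examined. By Proposition 7 the probability of this tends to $1$ as $\Lambda$ and $T$ grow. So the minor points have law $\pi^-_W$ when $\lambda\le\beta$, and the major points have law $\pi^+_W$ when $\lambda\ge\beta$.

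Once $W$ contains the cells examined, the output is the same as for $W=\mathbb R^d$. That output is therefore the limit in local total variation along every exhaustion of $\mathbb R^d$. It is the gas or liquid phase, and it is stationary and Gibbs.

*The cost.* If $(c,0)$ is unmarked, the gas requires only one query, and the liquid requires a further $C\kappa$ steps on average.

If $(c,0)$ is marked, the work is polynomial in $R$ and in the numbers of proposals and the query costs within distance $R+3$. By Propositions 7 and 8 its second moment is at most $C\kappa^C$. As in (4), its contribution to the expected cost is at most $C(2Ap)^{1/2}\kappa^C$. By (6) this is bounded uniformly for $\kappa\ge\kappa_0$.

Summing over the cells that meet $U$ proves (ii), and with it the Theorem. $\square$

## 5: Conclusion.

At high intensity, exact simulation of the stationary area-interaction process has linear cost, uniformly from conditioning on total coverage through to phase coexistence and beyond. The algorithms have not been implemented, and the constants have not been optimized. Several questions remain.

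(a) The Theorem says nothing about repulsion with $\lambda m(G)<a_d$, or about attraction with $\lambda$ and $\beta$ both below $\kappa_0$. The first region includes hard-core limits at arbitrary activity. The second is where the critical point is expected to lie.

(b) Is the order $d\log d$ necessary for efficient simulation at $\gamma=0$, for some convex grains? Our argument stops working where Poisson grains cease to cover, but this need not indicate a phase transition.

(c) For repulsion with empty boundary, the threshold in Proposition 5 depends on $\gamma$. Can this dependence be removed for convex windows?

(d) Part (ii) does not treat $\pi_W^-$ when $\lambda>\beta$, where the boundary and the bulk favour different phases. A uniform bound there would need control of the interface between them.

(e) Proposition 1 needs no upper bound on the conditional intensity. Which other processes lacking local stability can be simulated efficiently in this way?
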